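\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\begin{document}

\title[A space-time random source]{Recovery of a space-time random source for the time fractional diffusion equation from a single point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper treats an inverse random source problem for the time fractional diffusion equation of order $\alpha\in(0,2)$ in dimension $d\le3$. The source is a spatial white noise multiplied by an unknown function $F(x,t)$, whose variables need not separate. If $F$ is analytic in time and $\alpha d<2$, the covariance of the solution at one point is proved to determine $\alpha$ and the whole function $F$, up to the unavoidable sign at each $x$. This holds for every nonnegative bounded potential when $d=1$, and for almost every potential and observation point when $d=2,3$. Under a nondegeneracy condition, analyticity is needed only on an arbitrarily short initial interval, after which $F$ may be any bounded function. In one dimension the same data also determine the potential. Neither masks nor phase retrieval are required. The corresponding deterministic problem is not uniquely solvable for any rational order.
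\end{abstract}

\maketitle

\section{Introduction}

Time fractional diffusion equations describe transport in media with memory, such as porous soils and disordered materials \cite{MK}. In these applications the source is often inaccessible and has to be inferred from a few sensors. A general source depends on space and time, whereas a sensor records a function of time only. Most of the literature therefore assumes a source of the form $f(x)\varphi(t)$ and recovers one factor when the other is known.

The memory of the equation allows one to go further when the order is irrational and the source is switched off before the observation ends. In this situation both factors can be determined \cite{JK}, even from two boundary points of a disk \cite{CJKL}. Janno \cite{Janno} has shown that the flux on an open part of the boundary then determines a general source. For the joint recovery of a source and coefficients we refer to \cite{DFJK}. For the heat equation and for every rational order, however, there are sources which are polynomial in time and produce no signal outside their support; see Section \ref{sec:examples}.

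For random sources, the data are statistics of the solution. The use of correlations goes back to Devaney \cite{Devaney}, and a recent uniqueness theorem for time-harmonic waves with data on two surfaces is given in \cite{MH}. Diffusion equations driven by a temporal noise have been studied with final time data \cite{NHZ,FLW}, point data \cite{FZ} and boundary data \cite{LLZ,WYZ}. Gong, Li, Wang and Xu \cite{GLWX} introduced the one-dimensional problem with the source $F(t)\dot W_x$, where $\dot W_x$ is a spatial white noise. They showed that the variance of the Fourier transform of $u(0,\cdot)$ determines $|\hat F|$, and they computed $|F|$ by PhaseLift from further experiments in which masks are applied to the source. Their approach was extended to multi-term equations and fractional Brownian noise in \cite{FYLW}. In these works on stochastic diffusion, each unknown function depends on space only or on time only.

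In this paper, we let the coefficient of the noise depend on all the variables and consider
\begin{equation}\label{model}
\partial_t^\alpha u(x,t)-\Delta u(x,t)+q(x)u(x,t)=F(x,t)\dot W_x,\quad (x,t)\in D\times(0,T),
\end{equation}
with zero initial data. Here $\partial_t^\alpha$ is the Caputo derivative of order $\alpha\in(0,2)$, $0\le q\in L^\infty(D)$, and $F$ is a real, bounded, deterministic function. The solution is observed at one point $x_0$, in either of the following settings:
\begin{itemize}
\item $d=1$, $D=(0,1)$, $\partial_xu(0,t)=u(1,t)=0$ and $x_0=0$, as in \cite{GLWX};
\item $d\in\{2,3\}$, $D\subset\mathbb R^d$ is a bounded connected smooth domain, $u=0$ on $\partial D$ and $x_0\in D$.
\end{itemize}
The inverse problem is to determine $F$ from the covariance
\begin{equation}\label{data}
\mathcal C(t,t')=\mathbb E[u(x_0,t)u(x_0,t')],\quad t,t'\in[0,T].
\end{equation}
For any measurable $\varepsilon:D\to\{-1,1\}$, the field $\varepsilon\dot W$ is again a white noise. Hence at best $F$ can be found up to the factor $\varepsilon(x)$.

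We show that this is the only ambiguity for a large class of coefficients, although the data depend on two variables and the unknown depends on $d+1$. For $F$ piecewise continuous in space near $t=0$, the results are as follows.
\begin{enumerate}
\item If $F$ is analytic in time and $\alpha d<2$, then $\mathcal C$ determines $\alpha$ and, up to sign, $F$ (Theorem \ref{thm:main}). This covers every order for $d=1$ and all subdiffusive orders for $d=2$. The remaining cases are covered when $F$ is entire of sufficiently small order in time, for instance of exponential type. No condition is placed on the sign, the zeros or the support of $F\not\equiv0$.
\item If the behavior of $F$ near $t=0$ is nondegenerate, then analyticity is needed only near $t=0$. Afterwards $F$ may be an arbitrary bounded function of $(x,t)$, and it is still determined on $D\times(0,T)$ (Theorem \ref{thm:rough}).
\item For $d=1$ and such nondegenerate coefficients, $\mathcal C$ determines $\alpha$, $q$ and $F$ simultaneously (Theorem \ref{thm:1d}).
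\end{enumerate}
For $d=2,3$ the sensor has to distinguish all the eigenmodes. We prove that it does so, in any smooth domain, for almost every potential and almost every $x_0$ (Theorem \ref{thm:generic}). Analyticity at $t=0$ cannot be replaced by smoothness in (1).

The proof has three steps. First, two coefficients with the same covariance are related by a partial isometry of $L^2(D)$, which produces a family of invisible deterministic sources. Second, we continue the Laplace transforms of their Taylor polynomials to the poles of the resolvent. The errors are exponentially small, and the condition $\alpha d<2$ makes them smaller than the cost of isolating a single pole. Third, we test the resulting identity with localized wave packets. A real isometry preserves $\int f^2$ as well as $\int|f|^2$, so we obtain the square of the temporal symbol of $F$ at each point, and not just its modulus. This is why no phase is lost.

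Some of the tools have well-known precedents. Continuation across the branch cut is used in \cite{JK,Janno}. The isolation of modes by products over eigenvalues comes from the moment method \cite{FR}. The chain of subspaces in the proof of (3) is modeled on the canonical representation of Gaussian processes \cite{Hida} and on the boundary control method \cite{Belishev}.

The paper proceeds as follows. Section \ref{sec:spectral} introduces the spectral condition and proves that it is generic. Section \ref{sec:direct} describes the direct problem and the admissible coefficients. The uniqueness theorems are proved in Section \ref{sec:inverse}. Section \ref{sec:examples} gives two examples of nonuniqueness, and Section \ref{sec:conclusion} lists some open questions.

\section{The spectral condition}\label{sec:spectral}

In this section, we state the assumption on the medium and the sensor and show that it holds generically.

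We write $\|\cdot\|$ for the norm of $L^2(D)$ and $(f,g)=\int_Dfg\,dx$ for the \emph{bilinear} pairing. The notation $a\lesssim b$ means $a\le Cb$ for a constant $C$. Let $A=-\Delta+q$ with the above boundary conditions, let $0<\lambda_1\le\lambda_2\le\cdots$ be its eigenvalues, and let $\phi_j$ be real orthonormal eigenfunctions with $\phi_1>0$ in $D$. Weyl's law and the embeddings $\mathcal D(A^{7/8})\subset H^{7/4}(D)\subset C(\overline D)$ give
\begin{equation}\label{weyl}
j^{2/d}\lesssim\lambda_j\lesssim j^{2/d},\qquad\sum_j\lambda_j^{-7/4}\phi_j(x_0)^2<\infty.
\end{equation}
The spectral condition requires that, for some $p>0$,
\begin{equation}\label{S}
\lambda_{j+1}-\lambda_j\ge(j+1)^{-p},\qquad|\phi_j(x_0)|\ge(j+1)^{-pj}\qquad\forall\,j\ge1.\tag{S}
\end{equation}
Some assumption is necessary, because a symmetry of $(D,q)$ which fixes $x_0$ can be applied to $F$ without changing the data.

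For $d=2,3$, let $\{V_m\}_{m\ge1}$ be the real trigonometric orthonormal basis of an open cube containing $\overline D$, ordered by increasing frequency. Consider
\begin{equation}\label{randomq}
q=q_0+a\sum_{m\ge1}m^{-b}\xi_mV_m,
\end{equation}
where $a>0$, $b>1$, the $\xi_m$ are independent and uniformly distributed on $[-1,1]$, and $q_0\in L^\infty(D)$ satisfies $q_0\ge a\sum m^{-b}\|V_m\|_\infty$. This randomness serves only to give a meaning to ``almost every potential''. In \eqref{model} the potential is fixed.

\begin{theorem}\label{thm:generic}
If $d=1$, then \eqref{S} always holds. If $d=2,3$, then for almost every potential \eqref{randomq}, condition \eqref{S} holds for almost every $x_0\in D$.
\end{theorem}

\begin{proof}
For $d=1$ the eigenvalues are simple and $\phi_j(0)\ne0$. The classical asymptotics $\lambda_j=(j-\frac12)^2\pi^2+O(1)$ and $\phi_j(0)^2\to2$ then give \eqref{S}.

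Let $d=2,3$. We first estimate the gap $\eta_j=\lambda_{j+1}-\lambda_j$, with constants independent of $(\xi_m)$. Put $w=(\phi_j+{\rm i}\phi_{j+1})^2\in H^1_0(D)$ and extend it by zero. Then $\|w\|_{L^1}=2$, so $\|w\|\gtrsim1$, and $\|w\|_{H^1}\lesssim\lambda_{j+1}^2\lesssim j^2$. Hence
\[
\sum_{m>M}|(V_m,w)|^2\lesssim M^{-2/d}j^4.
\]
Taking $M=Cj^6$ with $C$ large, we find from Parseval's identity that
\begin{equation}\label{split}
\max_{m\le M}|(V_m,w)|\ge cj^{-3}.
\end{equation}

Let $f(q)=\lambda_1+\dots+\lambda_j$. By Ky Fan's principle, $f(q)$ is the minimum of $\sum_{i\le j}\int_D(|\nabla\psi_i|^2+q\psi_i^2)$ over real orthonormal families in $H^1_0(D)$. Thus $f$ is concave on $L^\infty(D)$ and has Lipschitz constant $j$. For $h>0$ set
\[
R_m=2f(q)-f(q+hV_m)-f(q-hV_m)\ge0.
\]
The two eigenvalues of the form $(V_m\psi,\psi)$ on ${\rm span}\{\phi_j,\phi_{j+1}\}$ differ by $|(V_m,w)|$. We use the trial family $\phi_1,\dots,\phi_{j-1},\psi$, where $\psi$ is the lower eigenvector for $q+hV_m$ and the upper one for $q-hV_m$. This gives
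\begin{equation}\label{Rlower}
R_m\ge h|(V_m,w)|-2\eta_j.
\end{equation}
On the other hand, any function $\varphi$ on $\mathbb R$ with Lipschitz constant $L$ satisfies
\begin{align*}
&\int_{-1}^1[2\varphi(\xi)-\varphi(\xi+\tau)-\varphi(\xi-\tau)]d\xi\\
&\quad=\int_{1-\tau}^1[\varphi(\xi)-\varphi(\xi+\tau)]d\xi+\int_{-1}^{-1+\tau}[\varphi(\xi)-\varphi(\xi-\tau)]d\xi\le2L\tau^2.
\end{align*}
Applying this in the variable $\xi_m$, with $L\lesssim jm^{-b}$ and $\tau=hm^b/a$, we get $\mathbb ER_m\lesssim jm^bh^2$. Given $\epsilon>0$, choose $h=3\epsilon j^3/c$. By \eqref{split} and \eqref{Rlower}, $\eta_j\le\epsilon$ implies $\sum_{m\le M}R_m\ge\epsilon$. Markov's inequality yields
\[
\mathbb P(\eta_j\le\epsilon)\lesssim jM^{b+1}h^2\epsilon^{-1}\lesssim\epsilon j^{6b+13}.
\]
Therefore, almost surely, all gaps are positive, and by the Borel--Cantelli lemma $\eta_j\ge j^{-6b-15}$ for large $j$. This proves the first inequality in \eqref{S}.

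For the second inequality, fix $q$ and a cube $Q$ which is small compared with its distance to $\partial D$. The observability inequality $\|e^{-A}\psi\|^2\lesssim\int_0^1\|e^{-tA}\psi\|^2_{L^2(Q)}dt$ of \cite{FI} gives $\sup_Q|\phi_j|\gtrsim e^{-\lambda_j}$. Moreover $\sup_D|\phi_j|\lesssim\lambda_j\lesssim j$. The function
\[
\Psi(x,\tau)=e^{\tau\sqrt{\lambda_j-\lambda_1}}\,\phi_j(x)/\phi_1(x)
\]
solves ${\rm div}(\phi_1^2\nabla\Psi)=0$ in $D\times\mathbb R$, where $\phi_1^2$ is positive and of class $C^1$. Let $\mathcal Q=Q\times I$ be a cube in $\mathbb R^{d+1}$. The Remez inequality of Logunov and Malinnikova \cite[(4) and Remark 4.3]{LM} states that, for $E\subset\mathcal Q$ of positive measure,
\[
\sup_{\mathcal Q}|\Psi|\le C\Big(\frac{C|\mathcal Q|}{|E|}\Big)^{C\mathcal N}\sup_E|\Psi|,\qquad\mathcal N=\log\frac{\sup_{2\mathcal Q}|\Psi|}{\sup_{\mathcal Q}|\Psi|},
\]
with $C$ independent of the solution and of $E$. In particular, the zero set of $\phi_j$ is null. The bounds above show that $\mathcal N\lesssim j$.

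Let $E_j=\{x\in Q:|\phi_j(x)|<(j+1)^{-pj}\}$. If $|E_j|\ge j^{-2}$, the choice $E=E_j\times I$ gives $1\le(Cj^2)^{Cj}(j+1)^{-pj}$, which is false when $p$ is large. Hence $\sum|E_j|<\infty$ for such $p$, and almost every $x_0\in Q$ lies in only finitely many $E_j$ and in no zero set. Enlarging $p$ for each such $x_0$ and covering $D$ by countably many cubes, we obtain \eqref{S}.
\end{proof}

\section{The direct problem}\label{sec:direct}

In this section, we represent the data by means of the Green function and specify the class of coefficients.

\subsection{Green's function}

The Green function of $A+\zeta$ with pole at $x_0$ is
\[
g(\zeta)=\sum_j\frac{\phi_j(x_0)}{\zeta+\lambda_j}\phi_j.
\]
By \eqref{weyl}, it is a meromorphic function of $\zeta$ with values in $L^2(D)$, and
\begin{equation}\label{gbound}
\|g(\zeta)\|\lesssim\sup_j\frac{\lambda_j^{7/8}}{|\zeta+\lambda_j|}.
\end{equation}
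In particular, $\|g(\zeta)\|\lesssim|\zeta|^{-1/8}$ in each sector $|\arg\zeta|\le\pi-\epsilon$.

\begin{lemma}\label{lm:K}
There is an $L^2(D)$-valued function $K$, holomorphic in a sector around $\mathbb R_+$ and real on $\mathbb R_+$, such that
\[
\|K(t)\|\lesssim|t|^{\alpha/8-1},\qquad\int_0^\infty e^{-st}K(t)dt=g(s^\alpha),\quad s>0.
\]
For almost every $y\in D$, the support of $K(y,\cdot)$ contains $0$.
\end{lemma}

\begin{proof}
Fix $\pi/2<\vartheta<\min\{\pi,\pi/\alpha\}$ and define
\begin{equation}\label{contour}
K(t)=\frac1{2\pi{\rm i}}\int_{\arg s=\pm\vartheta}e^{st}g(s^\alpha)ds,
\end{equation}
where the contour is oriented upwards. For $|\arg t|\le(\vartheta-\pi/2)/2$, the integrand is bounded by $Ce^{-c|st|}|s|^{-\alpha/8}$. This gives the holomorphy and the estimate. The Laplace transform is computed by the theorems of Fubini and Cauchy.

If the last assertion failed, there would be a set $E$ of positive measure with $1_EK(t)=0$ for small $t$, and hence for all $t$. Then $1_Eg\equiv0$. The residue at $-\lambda_1$ would give $\phi_1(x_0)\phi_1=0$ on $E$, which is impossible.
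\end{proof}

\subsection{The data}

By the eigenfunction expansion of the solution (cf.\ \cite{SY}), a deterministic source $S(t)\in L^2(D)$ produces at $x_0$ the signal
\[
(K\star S)(t):=\int_0^t(K(t-\tau),S(\tau))d\tau.
\]
Accordingly, the mild solution of \eqref{model} at $x_0$ is the Wiener integral
\[
u(x_0,t)=\int_Dv(y,t)dW_y,\qquad v(y,t)=\int_0^tK(y,t-\tau)F(y,\tau)d\tau.
\]
It is well defined, since $v\in C([0,T];L^2(D))$ by Lemma \ref{lm:K}. It\^o's isometry and Fubini's theorem give
\begin{equation}\label{gram}
\mathcal C(t,t')=(v(t),v(t')),\qquad(h,v(t))=(K\star(hF))(t)\quad\forall\,h\in L^2(D).
\end{equation}

\begin{remark}
The variance of $\int_0^Te^{-{\rm i}\omega t}u(x_0,t)dt$ is the value at $\omega'=\overline\omega$ of the entire function $\iint e^{-{\rm i}\omega t+{\rm i}\omega't'}\mathcal C(t,t')dtdt'$. Thus knowing $\mathcal C$ is equivalent to knowing this variance for $\omega$ in an open subset of $\mathbb C$. The data of \cite{GLWX} correspond to real frequencies, and both kinds of data are computed from the same records.
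\end{remark}

\subsection{Admissible coefficients}

We call the restriction of $F$ to small times its \emph{onset}. The following class restricts only the onset.

\begin{definition}\label{def:class}
Let $0<\sigma\le1$. A real function $F\in L^\infty(D\times(0,T))$ belongs to $\mathcal A_\sigma$ if there are $B\ge1$ and $0<\delta\le\min\{T,1/(2B)\}$ such that
\[
F(x,t)=\sum_{k\ge0}F_k(x)\frac{t^k}{k!}\quad\text{for }0<t<\delta,\qquad\|F_k\|_\infty\le B^{k+1}(k!)^\sigma,
\]
where the $F_k\in L^\infty(D)$ are not all zero and are continuous outside a common closed null set.
\end{definition}

Thus $\mathcal A_1$ consists of the coefficients with a nonzero analytic onset. For $\sigma<1$, the onset extends to an entire function of order at most $1/(1-\sigma)$. Onsets of exponential type, such as polynomials and trigonometric polynomials in $t$, are allowed in every $\mathcal A_\sigma$.

\section{The inverse problem}\label{sec:inverse}

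In this section, we compare two triples $(\alpha,q,F)$ and $(\tilde\alpha,\tilde q,\tilde F)$ with the same domain and sensor. All objects associated with the second triple carry a tilde.

\subsection{The reconstruction of the order and the onset}

\subsubsection{Invisible sources}

An invisible analytic source need not vanish, but its Taylor coefficients satisfy an asymptotic relation. Put
\[
s_j=\lambda_j^{1/\alpha}e^{{\rm i}\pi/\alpha},\qquad Z=e^{-{\rm i}\pi/\alpha}A^{-1/\alpha},
\]
so that $Z\phi_j=s_j^{-1}\phi_j$.

\begin{lemma}\label{lm:invisible}
Assume that $q$ satisfies \eqref{S}, $\sigma\alpha d<2$, $\tilde\alpha<\alpha$ and $0<\delta\le1/(2B)$. Let $S(t)=\sum S_kt^k/k!$ and $\tilde S(t)=\sum\tilde S_kt^k/k!$, where $\|S_k\|,\|\tilde S_k\|\le B^k(k!)^\sigma$. If $K\star S=\tilde K\star\tilde S$ on $(0,\delta)$, then
\begin{equation}\label{relation}
\Big|\sum_{k<n}s_j^{-k}(S_k,\phi_j)\Big|\le C_n\lambda_j^{-n/\alpha}\qquad\forall\,j,n\ge1,
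\end{equation}
where $C_n$ is independent of $j$, $S$ and $\tilde S$. In particular, \eqref{relation} holds if $K\star S=0$ on $(0,\delta)$.
\end{lemma}

\begin{proof}
For fixed $n$, it is enough to consider large $j$. Set
\[
r=\lambda_j^{1/\alpha},\quad c_0=\min\{\delta,1/(8B)\},\quad N=\lfloor(c_0r)^{1/\sigma}\rfloor,\quad L=N/r.
\]
By \eqref{weyl} and $\sigma\alpha d<2$, we have
\begin{equation}\label{Nsize}
BN^\sigma\le r/8,\qquad N\gtrsim r,\qquad j\log j=o(N).
\end{equation}
The identity $K\star S=\tilde K\star\tilde S$ holds on $(0,L)$. For $\sigma=1$ this is because $L\le\delta$. For $\sigma<1$ the function $S$ is entire, so $(K\star S)(t)=t\int_0^1(K(t\tau),S(t-t\tau))d\tau$ is analytic on $\mathbb R_+$. The same is true of $\tilde K\star\tilde S$, and the identity extends to all $t>0$.

\emph{Step 1: smallness on the real axis.} Let $S^N=\sum_{k<N}S_kt^k/k!$, whose Laplace transform is $\hat S^N(s)=\sum_{k<N}S_ks^{-k-1}$. Since $B^k(k!)^\sigma\le(r/8)^k$ for $k\le N$,
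\begin{equation}\label{polybound}
\sum_{k<N}\|S_k\||s|^{-k-1}\le8/r\qquad\text{for }|s|\ge r/4.
\end{equation}
For $t\le L$ and $k\ge N$, consecutive terms of the series $\sum B^k(k!)^{\sigma-1}t^k$ have ratio at most $BLN^{\sigma-1}\le1/8$. Hence $\|S(t)-S^N(t)\|\le2(r/8)^Nt^N/N!$ on $(0,L)$. For $s\in[r/2,2r]$, Lemma \ref{lm:K} and \eqref{polybound} now give
\begin{align*}
\int_0^Le^{-st}|K\star(S-S^N)|dt&\lesssim(r/8)^Ns^{-N-1}\lesssim4^{-N},\\
\int_L^\infty e^{-st}|K\star S^N|dt&\le e^{-sL/2}\int_0^\infty e^{-st/2}\|K\|dt\int_0^\infty e^{-st/2}\|S^N\|dt\lesssim e^{-N/4}.
\end{align*}
The same estimates hold for $\tilde K$ and $\tilde S$. It follows that
\[
H(s):=\big(g(s^\alpha),\hat S^N(s)\big)-\Big(\tilde g(s^{\tilde\alpha}),\sum_{k<N}\tilde S_ks^{-k-1}\Big)
\]
satisfies $|H(s)|\lesssim e^{-N/4}$ on $[r/2,2r]$.

\emph{Step 2: continuation to the pole.} Fix $\pi/\alpha<\eta<\pi/\tilde\alpha$ and the rectangle
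\[
\mathcal R=\{w\in\mathbb C:|\Re w|\le\log2,\ 0\le\Im w\le\eta\}.
\]
We continue $H$ to $w\in\mathcal R$ by setting $s=re^w$, $s^\alpha=\lambda_je^{\alpha w}$ and $s^{\tilde\alpha}=r^{\tilde\alpha}e^{\tilde\alpha w}$. Since $\tilde\alpha\eta<\pi$, the second term of $H$ is holomorphic and uniformly bounded there.

Let $J\lesssim j$ be the number of eigenvalues not exceeding $8\lambda_j$, and let $\Pi(\zeta)=\prod_{i\le J}(\zeta+\lambda_i)$. By \eqref{gbound}, $\Pi g$ is holomorphic for $|\zeta|\le4\lambda_j$, with $\|\Pi g\|\lesssim(12\lambda_j)^J$. Therefore $Y(w)=\Pi(s^\alpha)H(s)$ is holomorphic on $\mathcal R$, and
\[
|Y|\le e^{Cj\log j}\ \text{ on }\mathcal R,\qquad|Y|\le e^{Cj\log j-N/4}\ \text{ on the lower side of }\mathcal R.
\]
The rectangle and its interior point ${\rm i}\pi/\alpha$ do not depend on $j$. The two-constants theorem thus gives $|Y({\rm i}\pi/\alpha)|\le e^{Cj\log j-cN}$ with a fixed $c>0$. At this point $s=s_j$ and $s^\alpha=-\lambda_j$, so
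\[
Y({\rm i}\pi/\alpha)=\phi_j(x_0)\prod_{i\le J,\,i\ne j}(\lambda_i-\lambda_j)\cdot\big(\phi_j,\hat S^N(s_j)\big).
\]
By \eqref{S}, the factor in front of the pairing has modulus at least $e^{-Cj\log j}$. From \eqref{Nsize} we obtain
\[
\Big|\sum_{k<N}s_j^{-k}(S_k,\phi_j)\Big|\le re^{-cN/2}\le C_nr^{-n}.
\]
Finally, consecutive terms of $\sum_{n\le k<N}B^k(k!)^\sigma r^{-k}$ have ratio at most $1/8$. This sum is therefore $O(r^{-n})$, and \eqref{relation} follows.
\end{proof}

\subsubsection{Localization}

To turn relations such as \eqref{relation} into pointwise information, we use test functions localized in both space and frequency. They are built from the usual smoothed spectral projections (cf.\ \cite{Sogge}).

\begin{lemma}\label{lm:packets}
Let $O$ be a ball with $\overline O\subset D$. There are a sequence $\mu\to\infty$ and real functions $e_\mu$ supported in $O$, with $\|e_\mu\|=1$, such that for all $a\ge0$ and $\ell\ge0$,
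\[
\|\mu^{2a}A^{-a}e_\mu-e_\mu\|\to0,\qquad\|A^{-a}e_\mu\|_{L^2(D\setminus O)}\lesssim\mu^{-\ell}.
\]
\end{lemma}

\begin{proof}
Let $2\rho$ be the radius of $O$, and let $f$ be the indicator function of the concentric ball of radius $\rho$. Choose an even Schwartz function $\chi\ge0$ with $\chi\ge1$ on $[-1,1]$ whose Fourier transform $\hat\chi$ is supported in $(-\rho,\rho)$. For integers $\mu\ge1$, put $\chi_\mu(\lambda)=\chi(\sqrt\lambda-\mu)+\chi(\sqrt\lambda+\mu)$ and
\[
f_\mu=\chi_\mu(A)f=\frac1\pi\int\hat\chi(t)\cos(\mu t)\cos(t\sqrt A)f\,dt.
\]
By the finite speed of propagation, $f_\mu$ is supported in $O$. If $\|f_\mu\|\le\mu^{-2}$ for all large $\mu$, then $\sum_\mu\mu^2\|1_{[\mu,\mu+1)}(\sqrt A)f\|^2<\infty$. This would imply $f\in H^1(D)$, which is false. Hence $\|f_\mu\|\ge\mu^{-2}$ along a sequence, and we set $e_\mu=f_\mu/\|f_\mu\|$.

Let $p_k$ be the Taylor polynomial of degree $k$ of $x^{-a}$ at $x=1$. If $|\sqrt\lambda-\mu|\le\sqrt\mu$, then $|\lambda/\mu^2-1|\le3\mu^{-1/2}$. Otherwise $\chi_\mu(\lambda)\le C_m(\mu+\lambda)^{-m}$ for every $m$. Consequently,
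\[
\|\mu^{2a}A^{-a}e_\mu-p_k(A/\mu^2)e_\mu\|\lesssim\mu^{-(k+1)/2}.
\]
The case $k=0$ gives the first assertion. Since $A$ is a local operator, $p_k(A/\mu^2)e_\mu$ is supported in $O$, and large $k$ gives the second assertion.
\end{proof}

For a sequence $(P_k)$ of bounded functions, define the operators
\[
P^{[n]}e=\sum_{k<n}P_k\,Z^ke,\qquad e\in L^2(D).
\]

\begin{lemma}\label{lm:symbol}
Let $P_k,Q_k$, $k\ge0$, be real bounded functions which are continuous on an open set $D_0\subset D$. Assume that
\begin{equation}\label{smoothing}
|(P^{[n]}e,Q^{[n]}e)|\le C_n\|e\|\,\|A^{1-n/\alpha}e\|\qquad\forall\,n\ge2,\ e\in L^2(D).
\end{equation}
Then at each $x\in D_0$, either all $P_k(x)$ vanish or all $Q_k(x)$ vanish.
\end{lemma}

\begin{proof}
Suppose not. Among the triples $(x,k,l)$ with $x\in D_0$ and $P_k(x)Q_l(x)\ne0$, choose one for which $k+l$ is smallest. On a small ball $O$ around $x$, the product $P_kQ_l$ has a constant sign and modulus at least $c>0$. By minimality, $P_i=0$ on $O$ for $i<k$ and $Q_i=0$ on $O$ for $i<l$.

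Let $n=k+l+2$ and $s=\mu^{2/\alpha}e^{{\rm i}\pi/\alpha}$. By Lemma \ref{lm:packets}, the terms $P_iZ^ie_\mu$ with $i<k$ decay faster than any power of $\mu$, and those with $i>k$ have norm $\lesssim|s|^{-k-1}$. The same reasoning applies to $Q$. Thus, in $L^2(D)$,
\[
P^{[n]}e_\mu=s^{-k}(P_ke_\mu+o(1)),\qquad Q^{[n]}e_\mu=s^{-l}(Q_le_\mu+o(1)).
\]
Since $e_\mu$ is real, the left-hand side of \eqref{smoothing} is at least $(c-o(1))|s|^{-k-l}$. The right-hand side is $\lesssim|s|^{\alpha-n}=|s|^{\alpha-2}|s|^{-k-l}$. This contradicts $\alpha<2$.
\end{proof}

\subsubsection{Uniqueness}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $F,\tilde F\in\mathcal A_\sigma$, let $q$ and $\tilde q$ satisfy \eqref{S}, and let $\alpha,\tilde\alpha\in(0,2)$ with $\sigma d\max\{\alpha,\tilde\alpha\}<2$. If $\mathcal C=\tilde{\mathcal C}$ on $[0,T]^2$, then $\alpha=\tilde\alpha$. If in addition $q=\tilde q$, then there are $\delta>0$ and a measurable $\varepsilon:D\to\{-1,1\}$ such that
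\begin{equation}\label{unique}
\tilde F(x,t)=\varepsilon(x)F(x,t)
\end{equation}
almost everywhere in $D\times(0,\delta)$. If, moreover, $F(x,\cdot)$ and $\tilde F(x,\cdot)$ are real analytic on $(0,T)$ for almost every $x$, then \eqref{unique} holds almost everywhere in $D\times(0,T)$.
\end{theorem}

\begin{proof}
Choose $B$ and $\delta$ in Definition \ref{def:class} common to $F$ and $\tilde F$. By \eqref{gram}, the assignment $\tilde v(t)\mapsto v(t)$ extends to an isometry between the closed real linear spans of these two families. We extend it by zero on the orthogonal complement and complexify it. The resulting operator $U$ satisfies
\begin{equation}\label{U}
\|U\|\le1,\quad U\tilde v(t)=v(t),\quad U^*v(t)=\tilde v(t),\quad(Uf,h)=(f,U^*h).
\end{equation}
Hence $(h,v(t))=(U^*h,\tilde v(t))$, that is,
\begin{equation}\label{twosources}
K\star(hF)=\tilde K\star\big((U^*h)\tilde F\big)\quad\text{on }(0,T)\qquad\forall\,h\in L^2(D).
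\end{equation}
We also note that $\sum\lambda_j^{-2}<\infty$. By the Cauchy--Schwarz inequality, any bounded operator $R$ therefore satisfies, for $n\ge2$,
\begin{equation}\label{sum}
\|R\phi_j\|\lesssim\lambda_j^{-n/\alpha}\ \ \forall\,j\quad\Longrightarrow\quad\|Re\|\lesssim\|A^{1-n/\alpha}e\|\ \ \forall\,e.
\end{equation}

Suppose that $\tilde\alpha<\alpha$. For $\|h\|\le1$, we apply Lemma \ref{lm:invisible} to the Taylor series of the two sources in \eqref{twosources}, divided by $B$. It gives $|(h,F^{[n]}\phi_j)|\lesssim\lambda_j^{-n/\alpha}$, uniformly in $h$. By \eqref{sum}, we get $\|F^{[n]}e\|\lesssim\|A^{1-n/\alpha}e\|$. Lemma \ref{lm:symbol} with $P_k=Q_k=F_k$ then shows that all $F_k$ vanish, contrary to Definition \ref{def:class}. By symmetry, $\alpha=\tilde\alpha$.

Now let $q=\tilde q$, so that $K=\tilde K$. By \eqref{twosources}, the source $S=hF-(U^*h)\tilde F$ satisfies $K\star S=0$. Its coefficients obey
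\[
\sum_{k<n}s_j^{-k}(S_k,\phi_j)=\big(h,(F^{[n]}-U\tilde F^{[n]})\phi_j\big).
\]
We apply Lemma \ref{lm:invisible} to $S/(2B)$, take the supremum over $\|h\|\le1$, and use \eqref{sum}. Repeating the argument with $F$ and $\tilde F$ interchanged, we obtain
\[
\|(F^{[n]}-U\tilde F^{[n]})e\|+\|(\tilde F^{[n]}-U^*F^{[n]})e\|\lesssim\|A^{1-n/\alpha}e\|.
\]
Write $f=F^{[n]}e$ and $\tilde f=\tilde F^{[n]}e$. The last identity in \eqref{U} gives
\[
(f-\tilde f,f+\tilde f)=(f-U\tilde f,f)+(\tilde f,U^*f-\tilde f).
\]
Thus \eqref{smoothing} holds for $P_k=F_k-\tilde F_k$ and $Q_k=F_k+\tilde F_k$. Set $\varepsilon(x)=1$ if all $P_k(x)$ vanish, and $\varepsilon(x)=-1$ otherwise. Lemma \ref{lm:symbol} shows that $\tilde F_k=\varepsilon F_k$ almost everywhere for all $k$, which is \eqref{unique} for $t<\delta$. The last assertion follows by analytic continuation.
\end{proof}

\subsection{The reconstruction of a rough coefficient}

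We say that $F$ has a \emph{complete onset} if, for every $\delta\in(0,T]$, the functions $v(t)$, $0<t<\delta$, span a dense subspace of $L^2(D)$. By \eqref{gram}, this means that no nonzero $h$ makes the deterministic source $hF$ invisible for small times. The next lemma gives two classes of examples in any dimension. For $d=1$, a larger class is given in Lemma \ref{lm:support}.

\begin{lemma}\label{lm:complete}
Assume \eqref{S} and let $F\in\mathcal A_1$.
\begin{enumerate}
\item If $F(x,t)=f(x)\varphi(t)$ for small $t$ and $f\ne0$ almost everywhere, then $F$ has a complete onset.
\item If $F$ is a polynomial in $t$ for small $t$ and $F_0\ge c>0$, then $F+\theta$ has a complete onset for all but finitely many constants $\theta\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that $(h,v(t))=(\varphi*(hf,K))(t)$ vanishes for small $t$. By Titchmarsh's convolution theorem \cite{Titchmarsh}, the left endpoints of supports add under convolution. Hence $(hf,K(t))=0$ for small $t$, and then for all $t$. Thus $(hf,g(\zeta))\equiv0$. Taking residues and using \eqref{S}, we get $(hf,\phi_j)=0$ for all $j$, so $h=0$.

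(2) Let the polynomial have degree less than $n$, and suppose that $h(F+\theta)$ is invisible for small times. The corresponding polynomial source is invisible for all times by analyticity. The Laplace transform gives
\[
\Big(g(s^\alpha),\,h\theta+h\sum_{k<n}F_ks^{-k}\Big)=0,\qquad s>0.
\]
The left-hand side is meromorphic in $\log s$. Its residues at the points $s_j$ show that $(h,(\theta+F^{[n]})\phi_j)=0$ for all $j$. Hence $h=0$ whenever $\theta+F^{[n]}$ is invertible. For $\Re\theta>-c$, this operator is a compact perturbation of the invertible multiplication by $\theta+F_0$, and it is invertible for large $\theta$. The analytic Fredholm theorem finishes the proof.
\end{proof}

\begin{theorem}\label{thm:rough}
Let $F,\tilde F\in\mathcal A_\sigma$, let $q=\tilde q$ satisfy \eqref{S}, and let $\sigma d\max\{\alpha,\tilde\alpha\}<2$. If $F$ has a complete onset and $\mathcal C=\tilde{\mathcal C}$ on $[0,T]^2$, then $\alpha=\tilde\alpha$ and \eqref{unique} holds almost everywhere in $D\times(0,T)$.
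\end{theorem}

\begin{proof}
Theorem \ref{thm:main} gives $\alpha=\tilde\alpha$ and $\tilde v(t')=\varepsilon v(t')$ for $t'<\delta$. For any $t\in[0,T]$, we then have
\[
(v(t)-\varepsilon\tilde v(t),v(t'))=\mathcal C(t,t')-\tilde{\mathcal C}(t,t')=0,\qquad0<t'<\delta.
\]
By completeness, $v(t)=\varepsilon\tilde v(t)$. For almost every $y$, the convolution of $K(y,\cdot)$ with $F(y,\cdot)-\varepsilon(y)\tilde F(y,\cdot)$ therefore vanishes on $(0,T)$. The result follows from Lemma \ref{lm:K} and Titchmarsh's theorem.
\end{proof}

\subsection{The reconstruction of the potential}

In this subsection $d=1$. We say that $F\in\mathcal A_1$ has a \emph{regular onset} if there are $m\ge0$ and $B_1>0$ such that $F_k=0$ for $k<m$, $F_m\ne0$ almost everywhere, and
\[
|F_{m+k}(x)|\le B_1^kk!\,|F_m(x)|\qquad\forall\,k\ge1.
\]
This holds whenever the first nonzero Taylor coefficient of $F$ is bounded away from zero in modulus. We use the notation
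\[
z=s^{\alpha/2},\qquad\gamma=2/\alpha>1,\qquad V(y,s)=zs^{m+1}\int_0^Te^{-st}v(y,t)dt.
\]

\begin{lemma}\label{lm:expansion}
If $F$ has a regular onset, then there is a bounded function $M$ such that, as $s\to+\infty$,
\begin{align}
V(y,s)&=F_m(y)\Big[e^{-zy}+\int_y^1e^{-z\tau}M(y,\tau)d\tau\Big]+O(e^{-z}),\label{exp1}\\
V(y,s)&=F_m(y)e^{-zy}\Big[1-\frac1{2z}\int_0^yq+o(z^{-1})\Big]+O(e^{-z}).\label{exp2}
\end{align}
Here $O(e^{-z})$ is measured in $L^2(D)$, and $o(z^{-1})$ is uniform in $y$.
\end{lemma}

\begin{proof}
Extend $F$ by zero for $t>T$ and let $\hat F$ be its Laplace transform. Since $s=z^\gamma$ with $\gamma>1$, Lemma \ref{lm:K} gives
\begin{equation}\label{product}
V=zg(z^2)\cdot s^{m+1}\hat F(s)+O(e^{-z}).
\end{equation}
We expand the two factors separately.

The function $zg(z^2)$ solves $-\psi''+(q+z^2)\psi=0$ with $\psi'(0)=-z$ and $\psi(1)=0$. Let $E$ be the solution of
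\[
E(y)=e^{-zy}-\frac1{2z}\int_0^1\big(e^{-z|y-y_1|}+e^{-z(y+y_1)}\big)q(y_1)E(y_1)dy_1.
\]
The $n$th term of its Neumann series is a sum of $2^n$ integrals over $(0,1)^n$ of
\[
(-2z)^{-n}q(y_1)\cdots q(y_n)e^{-z\ell},\qquad\ell=|y\pm y_1|+\dots+|y_{n-1}\pm y_n|+y_n\ge y.
\]
This term is bounded by $(\|q\|_{L^1}/z)^ne^{-zy}$, and for $n=1$ it equals $-(2z)^{-1}e^{-zy}(\int_0^yq+O(z^{-1}))$. Using also $z^{-n}e^{-z\ell}=\int_\ell^\infty e^{-z\tau}(\tau-\ell)^{n-1}d\tau/(n-1)!$, we obtain
\begin{equation}\label{Eexp}
E=e^{-zy}+\int_y^\infty e^{-z\tau}\kappa(y,\tau)d\tau=e^{-zy}\Big[1-\frac1{2z}\int_0^yq+O(z^{-2})\Big],
\end{equation}
where $|\kappa(y,\tau)|\le\|q\|_{L^1}e^{\|q\|_{L^1}\tau}$. The difference $E-zg(z^2)$ solves the homogeneous equation and has zero derivative at $0$. By the maximum principle it is bounded by $|E(1)|=O(e^{-z})$.

For the second factor, take $N=\lfloor z/(2\gamma)\rfloor$ and $n=m+N+1$, and replace $F$ by its Taylor polynomial of degree $n-1$. On $(0,\delta)$ the error is at most $2B(Bt)^n$, which contributes $O((Bn/s)^n)=O(e^{-cz\log z})$ to the Laplace transform. The interval $(\delta,\infty)$ contributes $O(e^{-s\delta/2})$, because $\sum_{k<n}B^{k+1}k!(2/s)^{k+1}$ is bounded. With $R_k=F_{m+k}/F_m$, it follows that
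\[
s^{m+1}\hat F=F_m\Big[1+\sum_{k=1}^NR_kz^{-k\gamma}\Big]+O(e^{-z}).
\]
We write $z^{-k\gamma}=\int_0^\infty e^{-z\tau}\tau^{k\gamma-1}d\tau/\Gamma(k\gamma)$. For $k\le N$ and $\tau\ge1$ we have $\tau^{k\gamma-1}\le e^{z(\tau-1)/2}$, so the part over $(1,\infty)$ is at most $2e^{-z}/(z\Gamma(k\gamma))$. By Stirling's formula, the series $\sum B_1^kk!/\Gamma(k\gamma)$ converges and its tail beyond $N$ is $O(e^{-cz\log z})$. Therefore
\begin{equation}\label{Fexp}
s^{m+1}\hat F=F_m\Big[1+\int_0^1e^{-z\tau}\rho(y,\tau)d\tau\Big]+O(e^{-z}),\qquad\rho=\sum_{k\ge1}\frac{R_k(y)\tau^{k\gamma-1}}{\Gamma(k\gamma)},
\end{equation}
uniformly in $y$. Since $|\rho|\lesssim\tau^{\gamma-1}$ on $(0,1)$, the integral in \eqref{Fexp} is $O(z^{-\gamma})=o(z^{-1})$.

Inserting \eqref{Eexp} and \eqref{Fexp} into \eqref{product} gives \eqref{exp2}. After discarding the contribution of $\tau>1$, it also gives \eqref{exp1} with
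\[
M(y,\tau)=\kappa(y,\tau)+\rho(y,\tau-y)+\int_y^\tau\kappa(y,\tau')\rho(y,\tau-\tau')d\tau'.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:support}
Let $F$ have a regular onset, $h\in L^2(D)$ and $0<a\le1$. Then $h=0$ on $(0,a)$ if and only if
\begin{equation}\label{rate}
\limsup_{s\to+\infty}\frac1z\log\Big|\int_0^Te^{-st}(h,v(t))dt\Big|\le-a.
\end{equation}
In particular, a regular onset is complete.
\end{lemma}

\begin{proof}
By \eqref{exp1}, we have $(h,V(s))=\int_0^1e^{-z\tau}w(\tau)d\tau+O(e^{-z})$, where
\[
w(\tau)=(hF_m)(\tau)+\int_0^\tau M(y,\tau)(hF_m)(y)dy.
\]
A function in $L^1(0,1)$ whose Laplace transform is $O(e^{-a'z})$ as $z\to+\infty$, with $0<a'\le1$, vanishes on $(0,a')$; see \cite[Appendix 2]{Simon}. Applying this for all $a'<a$, we see that \eqref{rate} holds exactly when $w=0$ on $(0,a)$. By uniqueness for Volterra equations of the second kind, this is equivalent to $hF_m=0$ on $(0,a)$. Completeness follows by taking $a=1$ and replacing $T$ by an arbitrarily small number.
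\end{proof}

\begin{theorem}\label{thm:1d}
Let $d=1$, $\alpha,\tilde\alpha\in(0,2)$ and $0\le q,\tilde q\in L^\infty(0,1)$. Let $F,\tilde F\in L^\infty(D\times(0,T))$ have regular onsets. If $\mathcal C=\tilde{\mathcal C}$ on $[0,T]^2$, then $\alpha=\tilde\alpha$, $q=\tilde q$, and $\tilde F=\varepsilon F$ almost everywhere in $D\times(0,T)$ for a measurable $\varepsilon:D\to\{-1,1\}$.
\end{theorem}

\begin{proof}
Theorems \ref{thm:generic} and \ref{thm:main} give $\alpha=\tilde\alpha$. Both onsets are complete, so the operator $U$ in \eqref{U} is unitary. Since $(h,v(t))=(U^*h,\tilde v(t))$, Lemma \ref{lm:support} shows that $h$ vanishes on $(0,a)$ if and only if $U^*h$ does. Hence $U$ commutes with multiplication by $1_{(a,1)}$ for every $a$. With $\varepsilon=U1$, we get $U1_I=\varepsilon1_I$ and $\int_I\varepsilon^2=|I|$ for every interval $I\subset D$. Thus $\varepsilon^2=1$, $U$ is multiplication by $\varepsilon$, and $v=\varepsilon\tilde v$.

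It follows that $s^{\tilde m}V=\varepsilon s^m\tilde V$. Fix $a<1$, multiply by $e^{zy}$, and use \eqref{exp2}. In $L^2(0,a)$ we obtain
\[
F_m\Big[1-\frac1{2z}\int_0^yq\Big]+o(z^{-1})=s^{m-\tilde m}\Big(\varepsilon\tilde F_{\tilde m}\Big[1-\frac1{2z}\int_0^y\tilde q\Big]+o(z^{-1})\Big).
\]
The leading terms give $m=\tilde m$ and $F_m=\varepsilon\tilde F_m$. The terms of order $z^{-1}$ then give $\int_0^yq=\int_0^y\tilde q$ on $(0,a)$. Since $a$ is arbitrary, $q=\tilde q$. Now $K=\tilde K$, and $v=\varepsilon\tilde v$ implies $F=\varepsilon\tilde F$ as in the proof of Theorem \ref{thm:rough}.
\end{proof}

\begin{remark}
The test functions $e^{-t/6}\sin t$ and $\sin(2t)\cos(3t)$ of \cite{GLWX} have regular onsets with $m=1$. They are therefore determined up to sign without masks, even if $\alpha$ and $q$ are unknown and the coefficient is not known to be independent of $x$.
\end{remark}

\section{Examples}\label{sec:examples}

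In this section, we show that both the noise and the analyticity at $t=0$ are essential in Theorem \ref{thm:main}.

\subsection{Deterministic sources}

Let $\alpha=k/l$ be rational, let $q$ be smooth, and let $0\ne w\in C_c^\infty(D\setminus\{x_0\})$. Consider the deterministic source
\[
S(t)=w-\frac{t^k}{k!}(-A)^lw.
\]
Its Laplace transform is $s^{-k-1}(s^{\alpha l}-(-A)^l)w$. The transform of the solution is therefore
\[
s^{-k-1}\sum_{i<l}s^{\alpha(l-1-i)}(-A)^iw,
\]
which vanishes outside the support of $w$. Thus the sources $1$ and $1+S$ cannot be distinguished by any measurement outside this support. Under \eqref{S}, Theorem \ref{thm:main} shows that the random sources $\dot W_x$ and $(1+S)\dot W_x$ are distinguished at the single point $x_0$.

\subsection{Smooth coefficients}

Let $d=1$ and $q=0$, so that
\[
g(y,z^2)=\frac{\sinh(z(1-y))}{z\cosh z}.
\]
For $y>0$, this function and its derivatives in $y$ decay faster than any power of $s$ on the contour in \eqref{contour}. Hence $K$ is smooth on $(0,1)\times[0,\infty)$. Take $0\ne\chi\in C_c^\infty(0,\frac12)$ and define
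\[
F(y,t)=\chi(y)K(1-y,t),\qquad\tilde F(y,t)=\chi(1-y)K(1-y,t).
\]
These nonzero coefficients are smooth on $\overline D\times[0,T]$, analytic in $t>0$, and have disjoint supports. Since convolution is commutative,
\[
\tilde v(y,\cdot)=\chi(1-y)\,K(y,\cdot)*K(1-y,\cdot)=v(1-y,\cdot).
\]
By \eqref{gram}, the two covariances coincide for every $T$.

\section{Conclusion}\label{sec:conclusion}

We have shown that the covariance at one point determines the order of the equation and, up to sign, a space-time dependent coefficient of the noise. Analyticity is needed only at the start of the emission when the onset is complete. In one dimension, a regular onset also allows the potential to be determined.

Several questions remain. We do not know whether the condition $\sigma\alpha d<2$ is sharp, and in particular whether Theorem \ref{thm:main} holds for all analytic coefficients in the heat equation with $d=2,3$. We also do not know whether one sensor determines the potential in these dimensions. Finally, the results concern the exact covariance. Stability estimates and reconstruction from finitely many sample paths have not been addressed.

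\end{document}
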